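# A Symmetric Analog Memory with Asymptotically Optimal Capacity and No Spurious Stable States

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many arbitrary real vectors can be stored exactly as stable equilibria of Hopfield's continuous-time network with $I$ visible and $J$ hidden tanh neurons. Self-connections and weights of any size are allowed. Earlier guarantees were linear in $J$. We prove that, as $J/I\to\infty$, the capacity is $(1+o(1))J^2/I$ for general weights and $(1+o(1))J^2/(2I)$ for symmetric weights. In both cases this is one real number per independent weight. Our symmetric network has no limit cycles and no stable equilibria besides the memories. It can also be made to retrieve a $(1+\varepsilon)$-nearest memory of every cue. For this, one hidden neuron is reset and the cue is clamped for long enough; retrieval then succeeds from almost every initial state. For fixed $\varepsilon$, retrieval costs asymptotically no capacity if $I\to\infty$, or if the ratio of the largest to the smallest distance between memories is subexponential in their number.

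## I. INTRODUCTION

Hopfield's continuous network [1] has real-valued states, which makes it a natural candidate for storing real-valued patterns. A good memory of this kind should accept any set of vectors, as many as its weights can describe. It should not oscillate or settle on vectors that were never stored. Finally, it should return the stored vector nearest to a cue.

Atiya and Abu-Mostafa [2] showed that a symmetric network without hidden neurons cannot store certain pairs of vectors. They added hidden neurons and gave up symmetry, and proved that $J$ hidden neurons then store any $J+1$ vectors. By counting parameters they bounded the capacity of any network with $I$ visible neurons by $(I+J)(I+J+1)/I$. This left a gap between a linear and a quadratic function of $J$. They studied limit cycles, spurious equilibria and basins of attraction by simulation, and found that spurious equilibria multiply near capacity.

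To our knowledge, the guarantee for arbitrary analog vectors in this model has remained linear in $J$. Dembo and Zeitouni [3] control the basins by using more general potentials. Krotov and Hopfield [4] spend one hidden neuron on each memory. Shafiei Kafraj, Krotov and Latham [5] obtain $2^J$ memories, but these are the subset sums of $J$ vectors. Sharma, Chandra and Fiete [6] trade the accuracy of the patterns against their number. Festa, Hennequin and Lengyel [7] place analog equilibria by numerical optimization. Feedforward networks can fit $M$ labels of dimension $I$ with order $\sqrt{MI}$ neurons [8]–[10], but questions of symmetry and spurious states do not arise for them.

We show that the counting bound is asymptotically attained. For $M/I\to\infty$, about $\sqrt{2MI}$ symmetrically connected hidden neurons store any $M$ vectors with no spurious stable state. Under the conditions stated in Theorem 1, they also perform approximate nearest neighbor retrieval.

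Symmetric networks are known to be able to simulate computations. Šíma and Orponen [11] proved this for discrete networks. Fearnley, Goldberg, Hollender and Savani [12] encoded piecewise linear circuits in quadratic programs, and we adapt their encoding. Such simulations multiply the number of neurons by a constant, and [12] shows that the encoding can create false critical points. We therefore use it only for a small controller. The data are kept in a separate bank, in which almost every weight holds one number and whose minimum energy is the same at every address.

Section II describes the model, states the main theorem and gives the passage from circuits to networks. Section III designs the energy, and Section IV proves the storage and retrieval properties. Section V derives the capacity, and Section VI concludes.

## II. THE NETWORK

### A. The Model

The network has $N=I+J$ neurons and obeys

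$$\frac{du}{dt}=-u+Wx+\theta,\qquad x=\tanh u. \tag{1}$$

The first $I$ components of $x$ form the visible vector $y$. A vector is *stored* if it is the visible part of an asymptotically stable equilibrium. To *clamp* a neuron is to hold its output fixed. We write $|\cdot|$ for the Euclidean norm.

Let $\phi(x)=\int_0^x\operatorname{artanh}t\,dt$. This function is convex on $[-1,1]$, with values in $[0,1]$. If $W$ is symmetric, the right side of (1) is minus the $x$-gradient of the energy

$$\sum_i\phi(x_i)-\tfrac12x^TWx-\theta^Tx. \tag{2}$$

We use the following standard facts, which hold with or without clamping.

- The energy is nonincreasing, and every trajectory converges to an equilibrium. Convergence follows from analyticity [13].
- An equilibrium at which the energy has positive definite Hessian is exponentially stable.
- An equilibrium at which the Hessian has a negative direction is unstable. We call it a *saddle*. The initial states that converge to saddles form a set of measure zero (apply [14] to the time-one map).

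Symmetry is a severe restriction when $J=0$. Any three equilibria then satisfy

$$(x_1-x_3)\cdot(u_2-u_3)=(x_2-x_3)\cdot(u_1-u_3),$$

so almost no triple of vectors can be stored. Hidden neurons remove this obstruction.

For distinct vectors $y(1),\dots,y(M)$, let $S$ be the number of different values of $\lfloor\log_2|y(m)-y(k)|\rfloor$ with $m\ne k$. Lemma 3 shows that $S<2M$.

**Theorem 1:** There is an absolute constant $C$ such that the following holds for all $I\ge1$, $M\ge2$ and all distinct $y(1),\dots,y(M)\in(-1,1)^I$.

a) Some symmetric network with

$$J\le\sqrt{2MI}+C\big((MI)^{1/3}+I\big)$$

has exactly $M$ stable equilibria. They are exponentially stable, and their visible parts are exactly $y(1),\dots,y(M)$. Every trajectory converges, and almost every trajectory converges to one of them.

b) Let $0<\varepsilon\le\frac12$. With at most $C(\sqrt S+I\log(1/\varepsilon))$ more hidden neurons, the network can be chosen to have the following property as well. One hidden neuron is designated for reset, and for every $U_0>0$ there is a $U$ as follows. Take any cue $y\in(-1,1)^I$. Take almost any initial hidden state with reset potential below $-U$ and all other potentials in $[-U_0,U_0]$. If the visible neurons are clamped at $y$ for long enough and then released, the network converges to a memory $y(m)$ with

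$$|y-y(m)|\le(1+\varepsilon)\min_k|y-y(k)|.$$

The clamping time needed may depend on the cue and on the initial state.

By Theorem 2 below, almost every set of $M$ vectors requires $J\ge\sqrt{2MI}-I-2$ in a symmetric network, even for storage alone. Thus a) is asymptotically optimal whenever $M/I\to\infty$. For fixed $\varepsilon$, so is b) if in addition $S=o(MI)$. This condition holds for all sets of vectors when $I\to\infty$. It holds for any $I$ when the ratio of the largest to the smallest distance is $2^{o(M)}$.

### B. From Circuits to Symmetric Networks

A *circuit* has inputs $\xi$, ranging over a compact box, and gates $z_j=(\alpha_j)_+=\max\{\alpha_j,0\}$. The *argument* $\alpha_j$ is an affine function of $\xi,z_1,\dots,z_{j-1}$. A *signal* is an affine function of the inputs and gates. An absolute value or a minimum costs one gate, since $|t|=2t_+-t$. We use two further facts.

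- A continuous piecewise linear function with $k\geq1$ breakpoints on a compact interval is a signal of a circuit with $O(\sqrt k)$ gates [15, Theorem 3.1].
- Add arbitrarily small constants to the arguments, one after another. In this way we can make all arguments nonzero at a given finite set of inputs, while changing all signals uniformly little. We call this *perturbing* the circuit.

Let $F(\xi,z)$ be a quadratic polynomial, and write $F(\xi)=F(\xi,z(\xi))$ for its value on the circuit. A *formal derivative* is computed by the chain rule with $dz_j=\sigma_j\,d\alpha_j$. Here $\sigma_j=1$ if $\alpha_j>0$, $\sigma_j=0$ if $\alpha_j<0$, and $\sigma_j$ is any number in $[0,1]$ if $\alpha_j=0$.

A point is *critical* in a set of inputs if, for some choice of the $\sigma_j$, the formal derivative in each of these inputs satisfies the usual condition for a minimum. That is, it is zero inside the input's range, nonnegative at the lower end, and nonpositive at the upper end.

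A point critical in all inputs is a *regular minimum* if three conditions hold:

- No argument vanishes there.
- The derivative is nonzero in each input that is at an end of its range.
- The Hessian of $F(\xi)$ in the other inputs is positive definite.

We use one neuron for each input and two neurons $z_j,w_j\in[0,Z_j]$ for each gate. Here $Z_j=1+\max|\alpha_j|$, the maximum being over the ranges of the earlier variables. Identify each range affinely with $[-1,1]$, preserving order, and let $\Phi$ be the sum of $\phi$ over all neurons. For a quadratic polynomial $F'$ and a number $\Lambda>0$, put

$$E=F'(\xi,z)+\Lambda\sum_jP_j+\Lambda^{-3}\Phi,\qquad P_j=\tfrac12(z_j-w_j-\alpha_j)^2+z_jw_j. \tag{3}$$

Up to a constant, $\Lambda^3E$ has the form (2), so it defines a symmetric network. The penalty $P_j$ and part b) of the next lemma are smooth versions of the construction and the backpropagation lemma of [12].

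**Lemma 1:** In a) and b), consider a sequence of networks (3) with $\Lambda\to\infty$ and $F'\to F$, and one state of each.

a) If $E$ stays bounded, then $z-z(\xi)\to0$.

b) Let a fixed set of inputs, possibly empty, be clamped anywhere in their closed ranges. Suppose the states are equilibria of the other neurons. Then $E-F(\xi)\to0$, and every limit point of $\xi$ is critical in the unclamped inputs.

c) A regular minimum has a neighborhood with the following property. For large $\Lambda$ and $F'$ near $F$, at most one equilibrium has its $\xi$ in the neighborhood, and the Hessian of $E$ at such an equilibrium is positive definite.

*Proof:* We have $P_j\ge0$, with equality exactly when $z_j=(\alpha_j)_+$ and $w_j=(-\alpha_j)_+$. Part a) follows by compactness.

For b), note that $\partial P_j/\partial z_j=z_j-\alpha_j$ and $\partial P_j/\partial w_j=w_j+\alpha_j$. Put

$$\mu_j=\Lambda(\alpha_j-z_j+w_j),\qquad \zeta_j=\frac{\partial F'}{\partial z_j}+\sum_{k>j}\mu_k\frac{\partial\alpha_k}{\partial z_j}.$$

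The equilibrium equation says that $z_j$ minimizes the sum of $\frac12(t-\alpha_j+\zeta_j/\Lambda)^2$ and a convex function with values in $[0,\Lambda^{-4}]$. Hence $z_j$ is within $\sqrt2\Lambda^{-2}$ of the point of $[0,Z_j]$ nearest to $\alpha_j-\zeta_j/\Lambda$. The same reasoning applies to $w_j$. If $\zeta_j$ is bounded, we obtain

$$z_j=(\alpha_j-\zeta_j/\Lambda)_++O(\Lambda^{-2}),\qquad w_j=(-\alpha_j)_++O(\Lambda^{-2}).$$

It follows that $\mu_j=\sigma_j\zeta_j+O(1/\Lambda)$, where $\sigma_j\in[0,1]$ is a difference quotient of $t_+$ between $\alpha_j$ and $\alpha_j-\zeta_j/\Lambda$. By downward induction on $j$, all $\zeta_j$ and $\mu_j$ are bounded. Then $P_j=O(\Lambda^{-2})$, which gives $E-F(\xi)\to0$.

Pass to a subsequence along which all these quantities converge. The limiting $\sigma_j$ are admissible, and $\mu_j=\sigma_j\zeta_j$ is the chain rule in reverse order. Thus

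$$\frac{\partial F'}{\partial\xi}+\sum_j\mu_j\frac{\partial\alpha_j}{\partial\xi} \tag{4}$$

tends to a formal gradient of $F$. In an unclamped input, (4) equals $-\Lambda^{-3}\partial\Phi/\partial\xi_i$. This tends to zero if the limit is interior. It is positive near the lower end and negative near the upper end. This proves b).

For c), call a variable *pinned* if it is an input at an end of its range at the regular minimum, or the member of a pair $z_j,w_j$ that vanishes there. Consider an equilibrium with $\xi$ in a small neighborhood of the minimum. By the formulas above, the derivative of $F'+\Lambda\sum P_j$ in each pinned variable is bounded away from zero. Each pinned variable is therefore within $\exp(-c_0\Lambda^3)$ of its endpoint, for some $c_0>0$. These conditions define a box, and it suffices to show that $E$ has positive definite Hessian on it.

In the unpinned variables the Hessian of $\sum P_j$ is $\sum(dz_j-dw_j-d\alpha_j)^2$. Its kernel consists of the displacements that follow the circuit, and on this kernel the Hessian of $F$ is positive definite. So the unpinned block of the Hessian of $E$ is at least a fixed positive multiple of the identity, for large $\Lambda$ and $F'$ near $F$. The pinned diagonal entries are exponentially large in $\Lambda^3$, while all off-diagonal entries are $O(\Lambda)$. The whole Hessian is therefore positive definite. ∎

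## III. DESIGNING THE NETWORK

The inputs of our circuit are the visible vector $y\in[-1,1]^I$ and four kinds of hidden variables:

- a bank $b$, whose weights hold the data;
- an address $a\in[\frac12,M+\frac12]$;
- a clock $r\in[0,R]$, which is also the reset neuron;
- a latch $g\in[0,1]$.

As the clock advances, the address sweeps back and forth and the bank reads out each memory in turn. The clock also acts as a growing search radius, as in the reduction of nearest neighbor search to searches at fixed radii [16]. When a memory falls inside the radius, the latch closes and fixes the address.

### A. The Bank

Let $T=\lceil(M/I^2)^{1/3}\rceil$ and $n=TI$. Concatenate the memories, $T$ at a time and in order, into $M'=\lceil M/T\rceil$ *pages* in $\mathbb R^n$, padding the last with zeros. Each memory occupies one of the $T$ *slots* of its page. Let $K=\lceil\sqrt{2M'/n}\,\rceil+1$. The bank consists of $K$ blocks $b_1,\dots,b_K\in[0,3K]^n$. We have

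$$n\le(MI)^{1/3}+I,\qquad M'\le(MI)^{2/3}+1,\qquad Kn\le\sqrt{2MI}+4n. \tag{5}$$

Since $n\binom K2\ge M'$, we can give each page its own label $(p,q,i)$ with $1\le p<q\le K$ and $1\le i\le n$. Unused labels receive the zero page. Let $\mathbf 1$ be the all-ones vector and $e_i$ the $i$th unit vector. The vectors $d_i=\mathbf 1+e_i$ form a basis of $\mathbb R^n$.

For a small $n\times n$ matrix $X$, solve

$$b_p-Xb_q=p\,d,\qquad b_q-X^Tb_p=q\,d. \tag{6}$$

The solution satisfies $b_p/p+b_q/q-2d=\mathcal T_{pq}(X)d$, where

$$\mathcal T_{pq}(X)=\frac qpX+\frac pqX^T+O(\|X\|^2).$$

The linear part multiplies symmetric matrices by $q/p+p/q$ and antisymmetric matrices by $q/p-p/q$. It is therefore invertible. By the inverse function theorem, for small $\delta>0$ there are matrices $A_{pq}=O(\delta)$ such that

$$\mathcal T_{pq}(A_{pq})\,d_i=\delta\cdot\text{page}(p,q,i),\qquad i=1,\dots,n. \tag{7}$$

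They depend smoothly on the data. Let $A$ be the symmetric matrix with blocks $A_{pq}$ above the diagonal and zero diagonal blocks.

Suppose memory $m$ lies on page $(p,q,i)$. Define $b^m$ by (6) with $X=A_{pq}$ and $d=d_i$, setting all other blocks to zero. Fix $\delta$ so small that $\|A\|<\frac12$ and that, for every $m$, the entries of $Ab^m$ have magnitude below $\frac12$. The two active blocks of $b^m$ then have entries in $(0,3K)$. Put

$$h_m=p\,d_i\cdot b^m_p+q\,d_i\cdot b^m_q>0.$$

This number depends only on the page. Arrange the $M'$ values in a table $(h_{jk})$ of side $\lceil\sqrt{M'}\rceil$, filling empty places with 1. Let $\bar h$ be the largest entry.

### B. Addressing

On $[0,2^k]$, the successive folds $t\mapsto|t-2^{k-1}|,\dots,t\mapsto|t-1|$ compute $1-\operatorname{dist}(t,2\mathbb Z)$. Their arguments vanish only at integers, and none vanishes at $t=2^k$. Using these folds, define

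$$\tau=\operatorname{dist}(a-\tfrac12,2\mathbb Z)-\tfrac12,\qquad \omega=(\tau-\tfrac18)_++(-\tau-\tfrac18)_+,\qquad s=(1-8\omega)_+ .$$

Define $\omega'$ like $\omega$, with $\frac1{16}$ in place of $\frac18$. Note that $|\tau|=\operatorname{dist}(a,\mathbb Z)$. We call the interval $|a-m|\le\frac14$ *cell* $m$. The amplitude $s$ equals 1 when $|a-m|\le\frac18$ and vanishes outside the cells.

A *switch* for a set of memories is a gate $\chi$ depending only on $a$. Its argument is negative on the cells of these memories and exceeds 1 on all other cells. On the selected cells, both $\chi$ and its formal derivatives vanish. We need the following switches:

- $\chi^{\rm blk}_p$, for the memories that use block $p$;
- $\chi^{\rm pos}_i$, for those whose label ends in $i$;
- $\chi^{\rm slot}_t$, for those in slot $t$;
- $\chi^{\rm row}_j$ and $\chi^{\rm col}_k$, for those whose page lies in row $j$ or column $k$ of the table.

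Any integer index of the page agrees on the cells with a piecewise linear function of $a$ having $O(M')$ breakpoints. It thus costs $O(\sqrt{M'})$ gates. If the pages are numbered from zero, then $a-T\cdot(\text{page number})$ gives the slot to within $\frac14$. For any such index signal $\tilde\jmath$, the argument $8|\tilde\jmath-j|-3$ gives a switch for the value $j$. For $\chi^{\rm blk}_p$ we take the minimum of two such arguments. We perturb these circuits so that none of their arguments vanishes at $a=1,\dots,M$.

Now define the signals

$$c=s\mathbf 1+\sum_i(s-\chi^{\rm pos}_i)_+e_i,\qquad \lambda=\sum_k\Big(\sum_jh_{jk}(s-\chi^{\rm row}_j)_+-\bar h\chi^{\rm col}_k\Big)_+ .$$

Let $v=\delta^{-1}(\sum_pb_p/p-2c)$, and split it into slots $v_1,\dots,v_T\in\mathbb R^I$. Choose $V$ larger than the magnitude of every entry of $v$ on the input box. The *readout* and the *bank energy* are

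$$\hat y=\sum_t\big(v_t+V\mathbf 1-2V\chi^{\rm slot}_t\mathbf 1\big)_+-V\mathbf 1, \tag{8}$$

$$B=\tfrac12|b|^2-\tfrac12b^TAb-\sum_p\big(p\,c-3K\chi^{\rm blk}_p\mathbf 1\big)\cdot b_p+\tfrac12s\lambda. \tag{9}$$

Put $b^*(a)=s\,b^m$ in cell $m$, and $b^*(a)=0$ outside the cells.

**Lemma 2:**

a) $B\ge\frac14|b-b^*|^2$, and $B=0$ at $b=b^*$.

b) In cell $m$ no argument in (8) vanishes, $\hat y$ is affine in $b$, and $\hat y=s\,y(m)$ at $b=b^*$.

c) Every formal derivative of $B$ in $a$ is $O(|b-b^*|)$, uniformly on the input box.

*Proof:* The Hessian of $B$ in $b$ is at least half the identity. For a), it is therefore enough to show that $b^*$ minimizes $B$ with value zero. A formal derivative in $a$, denoted by a dot, is

$$\dot B=-\sum_p\big(p\,\dot c-3K\dot\chi^{\rm blk}_p\mathbf 1\big)\cdot b_p+\tfrac12(\dot s\lambda+s\dot\lambda).$$

This is affine in $b$ with bounded coefficients. For c), it is therefore enough to show that it vanishes at $b^*$.

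If $s=0$, then $c=0$, $\lambda=0$ and $b^*=0$. Both assertions follow, since the switches are nonnegative.

If $s>0$, then $a$ lies in a cell $m$, say with label $(p,q,i)$. In the sums defining $c$ and $\lambda$, the selected gates have positive arguments and the others have negative arguments. Hence

$$c=s\,d_i,\qquad\dot c=\dot s\,d_i,\qquad\lambda=s\,h_m,\qquad\dot\lambda=\dot s\,h_m.$$

At $b^*$ the gradient of $B$ vanishes in blocks $p$ and $q$, by (6). In the other blocks its entries exceed $3K-2K-\frac12>0$. So $b^*$ is the minimizer, and there

$$B=-\tfrac12s^2h_m+\tfrac12s^2h_m=0,\qquad \dot B=-s\dot s\,h_m+s\dot s\,h_m=0.$$

Finally, in cell $m$ the readout (8) equals the slot of $v$ belonging to $m$. Part b) follows from (7). ∎

### C. The Distance Scale

**Lemma 3:** We have $S<2M$. Moreover, let $0<\varepsilon\le\frac12$, and fix a box containing $[-2,2]^I$. On this box there is a signal $\Psi$, computed by $O(\sqrt S+I\log(1/\varepsilon))$ gates whose arguments are nonzero at the origin, with two properties.

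First, $2\le\Psi\le R-2$ for a power of two $R=O(S/\varepsilon^2)$. Second, for $y\in[-1,1]^I$,

$$|y-y(m)|>(1+\varepsilon)|y-y(k)|\quad\Longrightarrow\quad\Psi(y-y(m))\ge\Psi(y-y(k))+7. \tag{10}$$

*Proof:* Let $\mathcal S$ be the set of $S$ integers in the definition of $S$. For each even $j\in\mathcal S$, join one pair of memories whose distance lies in $[2^j,2^{j+1})$. The resulting graph has no cycle, because the longest edge of a cycle would exceed the sum of the others. The same holds for odd $j$. Thus $S\le2(M-1)$.

We approximate the norm as Ben-Tal and Nemirovski [17] do. A plane vector is reflected into the first quadrant. It is then repeatedly rotated and reflected, so that the sector containing it is halved each time. After $O(k)$ gates its first coordinate underestimates its length by a relative error of at most $2^{-k}$. Combine the $I$ coordinates along a binary tree, allowing relative error $\varepsilon2^{-j}/4$ at height $j$. With $O(I\log(1/\varepsilon))$ gates this gives a signal $\nu$ such that

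$$(1-\varepsilon/4)|x|\le\nu(x)\le|x|.$$

Put

$$\psi(t)=3+\frac{64}\varepsilon\sum_{j\in\mathcal S}\min\{2^{-j}t,\,4/\varepsilon\}.$$

This nondecreasing function has $S$ breakpoints, so it costs $O(\sqrt S)$ gates.

Suppose $D=|y-y(m)|$ and $D'=|y-y(k)|$ satisfy $D>(1+\varepsilon)D'$. Then $D-D'\ge\varepsilon D/2$. Choose $j$ with $|y(m)-y(k)|\in[2^j,2^{j+1})$. The triangle inequality gives $2^{j-1}\le D\le2^{j+2}/\varepsilon$. Both $\nu(y-y(m))$ and $\nu(y-y(k))$ therefore lie in the linear range of the $j$th term of $\psi$. Their difference is at least $\varepsilon D/4\ge\varepsilon2^j/8$, so their images under $\psi$ differ by at least 8.

We obtain $\Psi$ by perturbing the circuit for $\psi\circ\nu$ with error at most $\frac12$. ∎

### D. The Energy

For Theorem 1b), take $\Psi$ and $R$ from Lemma 3, on a box that also contains all values of $y-\hat y$. For Theorem 1a) alone, take $\Psi\equiv2$ and $R=4$. Define the level, the sweep and the barrier by

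$$\ell=\Psi(y-\hat y),\qquad\rho=\tfrac{15}{16}+(M-\tfrac78)\operatorname{dist}(r,2\mathbb Z),\qquad\beta=\big(\min\{r-\ell,\,1-16\omega'\}\big)_+ .$$

The sweep is computed by folds. It takes all the values $1,\dots,M$ on any interval of length 2, and $\rho(0)=\rho(R)=\frac{15}{16}$. Put

$$\Pi_0=L_0\big(|a-\rho|+\beta\big),\qquad\Pi_1=L_1\big(\omega+(\ell-r)_+\big),\qquad Q=\kappa\big(\tau^2+|y-\hat y|^2\big)+\Gamma B,$$

$$F=(R-r)+(1-g)\Pi_0+g\Pi_1+\gamma(1-g)(2+g)+Q. \tag{11}$$

This is a quadratic polynomial in the inputs and gates. Its five terms are nonnegative on the circuit. No gate depends on $g$, and

$$\frac{\partial F}{\partial g}=\Pi_1-\Pi_0-\gamma(1+2g),\qquad\frac{\partial^2F}{\partial g^2}=-2\gamma. \tag{12}$$

We need one estimate before choosing the constants. Suppose $b$ is critical for $Q$. The formal gradient of $\kappa|y-\hat y|^2$ is $O(\kappa)$, so strong convexity of $B$ gives $\Gamma|b-b^*|=O(\kappa)$. By Lemma 2c),

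$$|\partial Q/\partial a|\le C_1\kappa \tag{13}$$

for every formal derivative, where $C_1$ does not depend on $\kappa$ or $\Gamma$. Let $C_2$ bound the formal derivatives of $\rho$. The constants are now chosen in the following order.

1) Set $\gamma=4R+16$, $H=R+2\gamma+3$ and $L_0=64H$.

2) Take $\kappa>0$ with $C_1\kappa(1+C_2)<1$ and $\kappa(1+4I)\le1$.

3) Take $L_1\ge64H$ with $L_1>8(\max\Pi_0+3\gamma)$. Take $L_1$ and $\Gamma$ so large that

$$F\le H,\quad\omega\le2H/L_1\quad\Longrightarrow\quad|\ell-\Psi(y-y(m))|\le\tfrac12, \tag{14}$$

where $m$ is the cell containing $a$.

Step 3 is possible because the hypotheses of (14) give $|b-b^*|^2\le4H/\Gamma$ and $s\ge1-16H/L_1$. By Lemma 2b), $\hat y$ is then as close to $y(m)$ as we wish, and $\Psi$ is uniformly continuous.

Let $\xi^m$ be the point with $y=y(m)$, $b=b^m$, $a=m$, $r=R$ and $g=1$.

**Lemma 4:**

a) No point with $g=0$ is critical in $(b,a,r,g)$.

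b) A point with $r=0$ that is critical in $(b,a,g)$ has $F\le H-2$.

c) The points with $g=1$ that are critical in all inputs are exactly $\xi^1,\dots,\xi^M$. They are regular minima with $F=0$.

d) If $F\le H$ and $g\ge\frac12$, then $\partial F/\partial g\le-2$.

*Proof:* a) Criticality in $g$ and (12) give $\Pi_1>0$. So $|\tau|>\frac18$ or $\ell>r$. In either case the argument of $\beta$ is negative, and $\beta$ contributes nothing to the formal derivatives. Hence $b$ is critical for $Q$, and (13) applies.

Let $\sigma\in[-1,1]$ be the formal slope of the absolute value in $\Pi_0$. Then

$$\partial F/\partial a=L_0\sigma+\partial Q/\partial a.$$

At the lower end of the range of $a$ we have $\sigma=-1$, and at the upper end $\sigma=1$. Neither end is critical. So $|L_0\sigma|\le C_1\kappa<1$, which forces $a=\rho$. Also

$$\partial F/\partial r\le-1+C_1C_2\kappa<0,$$

so $r=R$. But then $a=\frac{15}{16}$, $\omega=0$ and $\ell<r$. This gives $\Pi_1=0$, a contradiction.

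b) Here $\Pi_1\ge2L_1$, so $\partial F/\partial g>0$ and $g=0$. The argument of $\beta$ is negative. As in a), we get $a=\rho(0)=\frac{15}{16}$, whence $\Pi_0=0$ and $s=1$. By Lemma 2, $Q$ is convex in $b$, so $b$ minimizes it. Comparison with $b^1$ gives $Q\le\kappa(1+4I)\le1$. Thus $F\le R+2\gamma+1=H-2$.

c) At $g=1$ every formal derivative in $r$ is at most $-1$. So $r=R$, and the gate $(\ell-r)_+$ has negative argument. Criticality in $g$ gives $L_1\omega\le\Pi_0+3\gamma$. Hence $\omega<\frac18$, and $a$ is interior to a cell $m$.

The pair $(y,b)$ is now critical for $Q$, which is convex in $(y,b)$. So it minimizes $Q$, which means $b=b^*$ and $y=\hat y=s\,y(m)$. By Lemma 2c),

$$\partial F/\partial a=L_1\dot\omega+2\kappa(a-m).$$

Since $\dot\omega$ is zero or has the sign of $a-m$, we get $a=m$. The point is therefore $\xi^m$.

No argument vanishes at $\xi^m$. For the folds, the switches, $c$, $\lambda$, $\hat y$ and $\Psi$ this was arranged above. For the remaining gates it follows from $\tau=0$, $a\ne\frac{15}{16}$ and $r-\ell\ge2$.

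The inputs at an end of their range are $r$, $g$ and the inactive blocks. The derivatives in $r$ and $g$ are negative, and those in the inactive blocks are positive. As a function of the other inputs, $F$ is locally

$$\kappa(a-m)^2+\kappa|y-\hat y|^2+\tfrac\Gamma2(b-b^m)^T(\mathrm{Id}-A)(b-b^m).$$

This vanishes at $\xi^m$ and has positive definite Hessian.

d) From (11) we get $g\Pi_1\le R+3+\gamma g(1+g)$. By (12),

$$\partial F/\partial g\le2(R+3)-\gamma g\le-2.\qquad∎$$

## IV. STORAGE AND RETRIEVAL

*Proof of Theorem 1:* We use the network (3) for the circuit of Section III.

*Size.* The hidden neurons are the bank, the three neurons $a,r,g$, and two neurons per gate. The folds use $O(\log M+\log R)$ gates. Apart from these and $\Psi$, there are $O(\sqrt{M'}+K+n)$ gates. Both bounds on $J$ follow from (5) and Lemma 3.

The next three steps hold for all sufficiently large $\Lambda$ and all $F'$ sufficiently near $F$. Each appeal to Lemma 1a) or b) is an argument by contradiction along a sequence. The last step chooses $F'$.

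*Trapping regions.* Call a state *low* if $E\le H-1$. By Lemma 1a), a low state has $F(\xi)\le H$. Consequently, in a low state,

$$g\le\tfrac12\ \Rightarrow\ \Pi_0\le2H,\qquad g\ge\tfrac12\ \Rightarrow\ \Pi_1\le2H, \tag{15}$$

where the signals are evaluated on the circuit at $\xi$.

Let $\Omega_m$ be the set of low states with $g\ge\frac12$ and $a$ in cell $m$. It is nonempty because $F(\xi^m)=0$. At $g=\frac12$ we have $\partial\Phi/\partial g=0$. So Lemmas 1a) and 4d) give $\partial E/\partial g<0$ at any low state with $g=\frac12$, and $g$ is increasing there. By (15), $\omega\le\frac1{32}$ in $\Omega_m$, so $a$ cannot reach the boundary of its cell. Thus $\Omega_m$ is forward invariant, whether or not $y$ is clamped.

*The stable equilibria.* By Lemmas 1b), 4d) and 4c), any equilibrium of the unclamped network in $\Omega_m$ has $\xi$ as close to $\xi^m$ as we wish. One exists, because trajectories in $\Omega_m$ converge. By Lemma 1c) it is unique and exponentially stable. Call it $x^m$. Every unclamped trajectory in $\Omega_m$ converges to $x^m$.

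Now consider an equilibrium that is not a saddle, with $y$ either free or clamped. It satisfies $\partial^2E/\partial g^2\ge0$. By (12), this forces $g$ to approach 0 or 1 as $\Lambda\to\infty$. Lemmas 1b) and 4a) exclude 0. Hence

$$\text{every equilibrium that is not a saddle has } g>\tfrac12. \tag{16}$$

If $y$ is free, Lemmas 1b) and 4c) further show that $\xi$ is near some $\xi^m$ and that $E$ is near zero. The equilibrium then lies in $\Omega_m$ and equals $x^m$. So all equilibria other than $x^1,\dots,x^M$ are saddles, and almost every trajectory converges to some $x^m$.

*Retrieval.* Suppose first that $y\in[-1,1]^I$ and $r=0$ are both clamped. By Lemmas 1b) and 4b), every equilibrium of this system has $E<H-1$. So every trajectory reaches $E<H-1$ and stays there. The cues and the initial potentials in $[-U_0,U_0]$ form a compact set. Hence there is a common time $t_0$ at which $E<H-1$ with a uniform margin.

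Now let the clock be free, with initial potential below $-U$. Its input in (1) is bounded. So $r\to0$ uniformly on $[0,t_0]$ as $U\to\infty$. By Gronwall's inequality, for large $U$ the true state at time $t_0$ is low and has $r<1$. Since $\ell\ge2$, (15) shows that $g<\frac12$ at that time.

Fix the cue $y$. For almost every initial state, the clamped trajectory converges to an equilibrium that is not a saddle. By (16), there is then a first time $t_1>t_0$ at which $g=\frac12$. By (15), the state at $t_1$ lies in some $\Omega_m$. If the visible neurons are released at any later time, the network converges to $x^m$.

It remains to identify $m$. Let $y(k)$ be a memory nearest to $y$, and write $\ell_j=\Psi(y-y(j))$. We claim that $r(t_1)\le\ell_k+3$.

Otherwise, at some time in $[t_0,t_1]$ the clock passes a value in $[\ell_k+1,\ell_k+3]$ at which $\rho=k$. At that time $\Pi_0\le2H$ by (15). So $|a-k|\le\frac1{32}$ and $\omega=\omega'=0$. By (14), $r-\ell\ge\frac12$. Thus $\beta\ge\frac12$ and $\Pi_0\ge32H$, a contradiction.

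At time $t_1$ we also have $\Pi_1\le2H$. Hence $\ell\le r+\frac1{32}$, and (14) gives $\ell_m\le\ell_k+4$. By (10),

$$|y-y(m)|\le(1+\varepsilon)|y-y(k)|.$$

*Exact placement.* So far the visible part of $x^m$ is only near $y(m)$. Let $Y=(Y(1),\dots,Y(M))$ range over a small closed ball centered at the given data $Y_0$. Define $A(Y)$ by (7). Let $F_Y$ be $F$ with $A$ replaced by $A(Y)$ in (9), keeping the circuit and all constants fixed.

For a small ball and all large $\Lambda$, the preceding steps apply to every $F'=F_Y$. Let $\Theta_\Lambda(Y)$ list the visible parts of the resulting $x^1,\dots,x^M$. This map is continuous by the implicit function theorem.

Near $\xi^m$ we have $s=1$ and $\Pi_1=0$, and the derivatives of $F_Y$ in $r$ and $g$ are negative. A critical point of $F_Y$ there has $r=R$ and $g=1$, and its pair $(y,b)$ minimizes the modified $Q$. Its bank state therefore solves (6) for $A(Y)$. By (7), its visible part is $Y(m)$.

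Apply Lemma 1b), with $F_Y$ in place of $F$, along convergent sequences of data. It follows that $\Theta_\Lambda(Y)\to Y$ uniformly on the ball. For large $\Lambda$ the map

$$Y\mapsto Y_0+Y-\Theta_\Lambda(Y)$$

thus sends the ball into itself. Brouwer's theorem gives a fixed point $Y$, at which $\Theta_\Lambda(Y)=Y_0$. We take $F'=F_Y$. ∎

*Remarks:*

a) Loading the cue by clamping is also proposed in [2]. There the connections into the visible layer are switched off meanwhile, which amounts to the same thing for the hidden neurons.

b) Suppose one memory is closer to the cue than all the others by a factor greater than $1+\varepsilon$. Then it is the one retrieved. Each memory is thus retrieved from a shrunken copy of its Voronoi cell, however close together the memories are.

c) The search is sequential and the weights are large. We prove no bound on the size of the weights or on the retrieval time, and no tolerance to errors in the weights.

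## V. THE CAPACITY OF THE NETWORK

Let $\mathcal C(I,J)$ be the largest $M$ such that every set of $M$ vectors in $(-1,1)^I$ is stored by some network (1) with $J$ hidden neurons. Define $\mathcal C_{\rm sym}(I,J)$ in the same way for symmetric networks.

### A. Upper Bounds

Part a) of the next theorem is the counting argument of [2]. We give a proof that also covers degenerate equilibria.

**Theorem 2:**

a) Let $P=N(N+1)$ for general networks and $P=N(N+3)/2$ for symmetric networks. If $MI>P$, the $M$-tuples that can be stored form a set of measure zero.

b) For all $I$ and $M$, some set of $M$ vectors cannot be stored unless $J\ge\min\{I,M\}-2$.

*Proof:* a) Consider the tuples $(W,\theta,x_1,\dots,x_M)$ in which each $x_m$ is an isolated equilibrium. This set is definable in the real exponential field, which is o-minimal [18]. Its fibers over $(W,\theta)$ are countable, so they have dimension at most zero. The set therefore has dimension at most $P$, and so does its projection onto the visible coordinates [19, Ch. 4]. A definable subset of $\mathbb R^{MI}$ of smaller dimension has measure zero. Since asymptotically stable equilibria are isolated, a) follows.

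b) Let $f\in(0,1)^I$ have distinct entries. The functions $t\mapsto\operatorname{artanh}(f_it)$ are linearly independent, because their Taylor coefficients form a rescaled Vandermonde matrix. So there are distinct $t_1,\dots,t_M\in(0,1)$ for which the vectors $\operatorname{artanh}(t_mf)$ span a space of dimension $\min\{I,M\}$.

Suppose the vectors $t_mf$ are stored. By the visible rows of (1), each $\operatorname{artanh}(t_mf)$ lies in the span of $J+2$ fixed vectors. These are the visible thresholds, the image of $f$ under the visible-to-visible weights, and the $J$ columns of hidden-to-visible weights. Hence $J+2\ge\min\{I,M\}$. ∎

### B. Attaining the Bounds

Without symmetry there are about twice as many independent weights, and they too can be used. The next theorem concerns storage only.

**Theorem 3:** Any $M$ vectors in $(-1,1)^I$ are stored by some network with $J\le\sqrt{MI}+O(I+\log M)$.

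*Proof:* Take a bank of $K=\lceil\sqrt{M/I}\,\rceil+1$ blocks of $I$ neurons each. Number its neurons $k=1,\dots,KI$, and let $p(k)$ and $i(k)$ be the block and the position of neuron $k$. Give each memory its own pair $(j,q)$, where neuron $j$ lies outside block $q$. This is possible since $KI(K-1)\ge M$.

For such a pair, the integer

$$n_k=(p(k)-q)^2\big(1-2(k-j)^2\big)$$

is zero on block $q$, positive at $k=j$, and negative elsewhere. It is a polynomial in $p(k)$ and $k$ with nine integer coefficients, each having $O(\log(2MI))$ bits.

We keep these bits, and the $I$ indicators $[i(j)=i]$, in bistable neurons obeying $du/dt=-u+2\tanh u$. These neurons receive no other input. At the stable state encoding $(j,q)$, every $n_k$ and every indicator is a fixed affine function of their outputs.

Give bank neuron $k$ the input

$$\Lambda n_k+\tfrac12\sum_{k'}A_{kk'}(1+x_{k'}),$$

where now $A$ is any matrix with zero diagonal blocks. Fix the state of the bistable neurons. The bank has an equilibrium by Brouwer's theorem. As $\Lambda\to\infty$, every equilibrium has $x_j\to1$, $x_k\to\tanh A_{kj}$ on block $q$, and $x_k\to-1$ elsewhere. The convergence is uniform for bounded $A$.

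The matrix $\frac12A\operatorname{diag}(1-x_k^2)$ then approaches a matrix whose nonzero entries lie in the columns of block $q$ and in rows outside that block. The square of such a matrix is zero. So the eigenvalues of the bank's Jacobian tend to $-1$. The same argument with difference quotients of $\tanh$ shows that the equilibrium is unique. It therefore depends continuously on $A$.

Give visible neuron $i$ the input

$$G\Big(\sum_{k:\,i(k)=i}(1+x_k)-1-2[i(j)=i]\Big),$$

where $G>\max_{i,m}|\operatorname{artanh}y_i(m)|$. This input tends to $G\tanh A_{kj}$, where $k$ is neuron $i$ of block $q$. Different memories use different entries of $A$. So for data $Y$ in a small ball about the given data, we can choose $A(Y)$ continuously such that the visible equilibria tend uniformly to $Y$.

The fixed point argument at the end of the proof of Theorem 1 makes the storage exact. The full Jacobian is block triangular with stable diagonal blocks, so the equilibria are asymptotically stable. ∎

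**Corollary:** As $J/I\to\infty$,

$$\mathcal C(I,J)=(1+o(1))\frac{J^2}{I},\qquad\mathcal C_{\rm sym}(I,J)=(1+o(1))\frac{J^2}{2I}.$$

The second formula remains true if spurious stable equilibria are forbidden. For $J\le I-3$ we have $J+1\le\mathcal C(I,J)\le J+2$. For all $I,J\ge1$ we have $\mathcal C(I,J)=\Theta(J+J^2/I)$.

*Proof:* The asymptotic formulas follow from Theorems 1a), 2a) and 3, leaving any surplus hidden neurons unconnected. The bound $\mathcal C\ge J+1$ is [2, Theorem 3]. For $J\le I-3$, Theorem 2b) with $M=J+3$ gives $\mathcal C\le J+2$. For $J>I-3$, Theorem 2a) gives $\mathcal C=O(J^2/I)$. Combining these bounds proves the last statement. ∎

## VI. CONCLUSIONS

The analog capacity of the continuous Hopfield network has two regimes. When $J\le I-3$, no architecture improves on the two-layer guarantee of Atiya and Abu-Mostafa by more than one vector. When $J/I\to\infty$, the capacity is quadratic in $J$ and meets their counting bound.

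In the second regime, symmetry costs a factor of two, which is just the loss in independent weights. Excluding limit cycles and spurious stable states then costs asymptotically nothing more. Under the conditions following Theorem 1, neither does approximate nearest neighbor retrieval.

We have not determined the constant when $J$ is proportional to $I$. It also remains open how much of this capacity survives a bound on the weights or on the retrieval time, and how much a learning rule can reach.
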